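\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\rt}{\operatorname{rt}}
\newcommand{\og}{\overline\gamma}
\newcommand{\ind}{\mathbf 1}

\title{Characterization and Existence of Group-Fair Social Choice Rules under Single-Peaked Preferences on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For preferences single-peaked on a line, Sreedurga, Sadhukhan, Roy and Narahari characterized the unanimous, strategy-proof and group-wise anonymous random rules that give each group's representative alternatives a prescribed quota of probability. They left trees and general graphs open. We treat every finite connected graph, under the graph version of their compliance assumption on representatives. We extend their direct characterizations of weak and strong fairness, and we determine exactly which quotas admit a weakly fair rule. The criterion is a packing condition, together with one linear inequality if the graph has a cycle. It is new even on the line. On trees with $m$ alternatives, it also decides strong fairness when the positive quotas are equal, and does so up to a tight factor $\Theta(\log m)$ otherwise. We then find all graphs and partitions of the agents for which their decomposition into deterministic rules remains valid. Finally, with $n$ agents, restricting to mixtures of unanimous and strategy-proof deterministic rules costs at most a factor $17(1+\ln n)$ in the weak quotas, and costs $\Omega(\log n)$ on some trees.
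\end{abstract}

\section{Introduction}

A random social choice rule turns the agents' rankings into a lottery over alternatives. When the agents form groups, a planner may wish to promise each group some probability on alternatives that represent it. We ask which strategy-proof rules keep such promises, which promises can be kept at all, and whether it is enough to randomize over deterministic rules.

\medskip\noindent{\bf Single-Peaked Domain.}
On a line, the unanimous and strategy-proof rules are the min-max rules in the deterministic case \cite{moulin} and the probabilistic fixed ballot rules in the random case \cite{eps}. The latter are mixtures of the former \cite{prss,pu}. Peters, Roy and Sadhukhan \cite{prs} characterized the random rules on every connected graph, without fairness constraints. Related structure theorems appear in \cite{hybrid,farace}. It is known that decomposition into deterministic rules can fail beyond the line; see \cite{prs} and the working paper version of \cite{hybrid}.

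\medskip\noindent{\bf Fairness in Random Social Choice.}
Individual probability guarantees have been studied for dichotomous preferences \cite{bms} and, without strategy-proofness, for unrestricted rankings \cite{bhm}. The closest work to ours is that of Sreedurga et al.\ \cite{ssrn}, whose model we use. Each group $q$ selects $\kappa_q$ representatives and has a quota $\eta_q$. Weak fairness gives the representatives probability at least $\eta_q$ in total, and strong fairness gives that much to one of them.

On the line, \cite{ssrn} characterizes the fair rules in two ways: directly, by inequalities on ballots, and as mixtures of deterministic rules. Trees and graphs are left for future research. Moreover, the inequalities need not have a solution, and solutions are exhibited only under three sufficient conditions. These miss simple cases.

\begin{example}\label{ex:intro}
Ten alternatives lie on a line. Five agents, each forming a group, are represented by their best $3,3,4,5,6$ alternatives and have quotas $\frac13,\frac13,\frac13,\frac23,\frac23$. The quotas sum to $\frac73$, and none of the conditions in \cite[Section 7]{ssrn} applies. By Corollary~\ref{cor:single}, a unanimous, strategy-proof and weakly fair rule exists, and no quota can be raised.
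\end{example}

\noindent{\bf Contributions.}
All results concern finite connected graphs and compliant representatives (Definition~\ref{def:compliant}). Call a rule \emph{admissible} if it is unanimous, strategy-proof and group-wise anonymous.

Our first contribution is to extend the direct characterizations of \cite{ssrn} to all graphs and to solve the resulting inequalities for weak fairness. The extension (Theorem~\ref{thm:dc}) follows readily once the rules of \cite{prs} are suitably parametrized. The main result is Theorem~\ref{thm:exist}, a necessary and sufficient condition on the quotas for an admissible weakly fair rule to exist, with an explicit rule whenever it holds. On trees, Theorem~\ref{thm:strong} settles strong fairness exactly for equal positive quotas, and up to a factor of optimal order $\log m$ for unequal ones. It implies all three sufficient conditions of \cite{ssrn}.

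Our second contribution concerns the extreme point characterization. All admissible rules are mixtures of admissible deterministic rules exactly when the graph is a path, or when all groups are singletons and either $n=2$ or the graph has no leaf (Theorem~\ref{thm:dich}). On every graph, however, mixtures of unanimous and strategy-proof deterministic rules retain a fraction $1/(17(1+\ln n))$ of any attainable weak quotas. Here the components need not be group-wise anonymous. This order of loss is optimal already for one group on a tree (Theorem~\ref{thm:log}).

\medskip\noindent{\bf Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:groups} set up the model. Sections~\ref{sec:dc} and~\ref{sec:epc} give the direct and the extreme point results. Sections~\ref{sec:rep} and~\ref{sec:single} apply them to particular representatives and to singleton groups. Three proofs are deferred to the appendix.

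\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of agents. The set $A$ of $m\ge2$ alternatives is the vertex set of a connected simple graph $X$. A subset of $A$ is \emph{connected} if it is nonempty and induces a connected subgraph. For a vector $y$ and a set $S$ of indices, $y(S)=\sum_{i\in S}y_i$.

\subsection{Preferences}

A preference $P_i$ is a linear order on $A$, and $P_i(k)$ is its $k$th best alternative. Its \emph{peak} is $P_i(1)$, and its \emph{upper contour sets} are the sets $\{P_i(1),\dots,P_i(k)\}$.

\begin{definition}
A preference is \textbf{single-peaked} on $X$ if all its upper contour sets are connected. The set of these preferences is $\D$.
\end{definition}

Equivalently, the preference is single-peaked on some spanning tree of $X$, as in \cite{prs}. A path gives the domain of \cite{ssrn}. For a profile $P\in\D^n$ and $H\subseteq A$, let $S(H;P)=\{i:P_i(1)\in H\}$.

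\subsection{Social Choice Functions and their Properties}

A random social choice function (RSCF) is a map $\varphi:\D^n\to\Delta A$, and $\varphi_B(P)$ is the probability it gives to $B\subseteq A$. It is deterministic (a DSCF) if all these probabilities are $0$ or $1$. It is \textbf{unanimous} if it selects $a$ with certainty when every peak is $a$. It is \textbf{strategy-proof} if $\varphi_B(P)\ge\varphi_B(P_i',P_{-i})$ for all $P$, $i$, $P_i'\in\D$ and all upper contour sets $B$ of $P_i$. A \emph{mixture} is a convex combination.

\subsection{Unanimous and Strategy-Proof RSCFs}

If $X$ has a cycle, its \emph{core} $C$ is what remains after repeatedly deleting leaves. If $X$ is a tree, $C$ consists of one arbitrarily chosen root. The \emph{parent} of $v\notin C$ is the next vertex on its path to $C$. Let $\ch(v)$ be the set of children of $v$, and let $T_v$ consist of $v$ and its descendants.

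A \emph{branch} is a set $T_v$ with $v\notin C$. The sets $T_c$, $c\in C$, partition $A$, and a nonempty union of them is a \emph{sector}. On a tree the only sector is $A$.

For connected $B$, let $\rt(B)$ be the set of vertices of $B$ with no parent in $B$. It equals $B\cap C$ if $B$ meets $C$, and is a single vertex otherwise. Thus $\widehat B=\bigcup_{v\in\rt(B)}T_v$ is a sector or a branch. Let $\partial B$ be the set of vertices outside $B$ whose parent is in $B$. Then
\begin{equation}\label{eq:hat}
\widehat B=B\sqcup\bigsqcup_{u\in\partial B}T_u ,
\end{equation}
and each of these sets $T_u$ is a component of $X-B$.

A \emph{side} is a set $H$ such that $H$ and $A\setminus H$ are both connected. Every branch is a side, and so is every component of $X-B$ for connected $B$. The next lemma is the part of the structure theory of \cite{prs} that we need. Since our formulation differs, Appendix~\ref{app:structure} proves it in full.

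\begin{lemma}\label{lem:structure}
Let $\varphi$ be unanimous and strategy-proof.
\begin{enumerate}[(i)]
\item For every side $H$ there is a nondecreasing $\mu_H:2^N\to[0,1]$, with $\mu_H(\emptyset)=0$ and $\mu_H(N)=1$, such that $\varphi_H(P)=\mu_H(S(H;P))$ for all $P$.
\item If $X$ has a cycle, there is a probability vector $\omega$ on $N$ such that $\varphi_{T_c}(P)=\omega(S(T_c;P))$ for all $c\in C$ and all $P$.
\end{enumerate}
\end{lemma}

\section{Fairness for Groups of Agents}\label{sec:groups}

The agents are partitioned into nonempty groups $N_q$, $q\in G$. An RSCF is \textbf{group-wise anonymous} if permuting preferences within groups never changes its outcome. It is \textbf{admissible} if it is also unanimous and strategy-proof.

For $S\subseteq N$, let $\langle S\rangle=(|S\cap N_q|)_{q\in G}$. Let $\Gamma$ be the set of these vectors, ordered coordinatewise, and put $\og=\langle N\rangle$. The vector $\alpha(H;P)=\langle S(H;P)\rangle$ counts the peaks of each group in $H$.

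\subsection*{Group Representative Functions}

Each group has a representative function $\psi_q:\D^{|N_q|}\to2^A$ and a quota $\eta_q\in[0,1]$.

\begin{definition}\label{def:compliant}
The functions $\psi_q$ are \textbf{compliant} with $(\kappa_q)_{q\in G}$ if, for every $q$ and $P_{N_q}$, the set $B=\psi_q(P_{N_q})$ is connected and has size $\kappa_q$, and no component of $X-B$ contains all the peaks of $N_q$.
\end{definition}

On a path this is exactly compliance in the sense of \cite{ssrn}. The last requirement is necessary for a positive quota: if it fails and the other agents' peaks lie in the same component, Lemma~\ref{lem:structure} gives $B$ probability zero. \emph{We assume compliance throughout.}

\begin{definition}[\cite{ssrn}]
An RSCF $\varphi$ is \textbf{weakly $\eta$-fair} if $\varphi_{\psi_q(P_{N_q})}(P)\ge\eta_q$ for all $q$ and $P$. It is \textbf{strongly $\eta$-fair} if $\max_{a\in\psi_q(P_{N_q})}\varphi_a(P)\ge\eta_q$ for all $q$ and $P$.
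\end{definition}

We call $\eta$ \emph{weakly} (\emph{strongly}) \emph{attainable} if some admissible RSCF is weakly (strongly) $\eta$-fair.

Strategy-proofness carries a guarantee from one profile to others, in the manner of Maskin monotonicity \cite{maskin}. The next definition records the guarantees that a group acquires in this way.

\begin{definition}
Group $q$ \textbf{claims} $B$ at $P$ if there is a profile $P'$, called a witness, such that $\psi_q(P'_{N_q})=B$ and
\[
\alpha_q(K;P)\le\alpha_q(K;P')\qquad\text{for every component $K$ of $X-B$.}
\]
A \textbf{packing} at $P$ is a list $(q_1,B_1),\dots,(q_k,B_k)$ of claims at $P$ with pairwise disjoint sets. Groups may repeat. Its \textbf{weight} is $\sum_j\eta_{q_j}$.
\end{definition}

\begin{example}\label{ex:plurality}
On the path $a_1,a_2,a_3$, let a group of three agents be represented by its most frequent peak, with ties broken to the left. At peaks $(a_1,a_3,a_3)$ it claims $\{a_3\}$. It also claims $\{a_1\}$, with witness $(a_1,a_2,a_3)$.
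\end{example}

\begin{lemma}\label{lem:claims}
\begin{enumerate}[(i)]
\item If $\varphi$ is admissible and weakly $\eta$-fair and $q$ claims $B$ at $P$, then $\varphi_B(P)\ge\eta_q$.
\item Let $B$ lie in a branch $T_v$. Whether $q$ claims $B$ depends only on the number of peaks of $N_q$ at each vertex of $T_v$. If it does claim $B$, then $T_v$ contains a peak of $N_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\varphi_B(P)=1-\sum_K\mu_K(S(K;P))$, summed over the components of $X-B$. By group-wise anonymity, each term of the sum is a nondecreasing function of $\alpha(K;P)$. For a witness $P'$ this gives $\varphi_B(P)\ge\varphi_B(P'_{N_q},P_{N\setminus N_q})\ge\eta_q$.

(ii) The connected set $A\setminus T_v$ lies in one component $K$ of $X-B$. So the counts on $T_v$ determine the counts in all components. If $T_v$ has no peak of $N_q$, then $K$ contains all of them. The same then holds at a witness, contrary to compliance.
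\end{proof}

\section{Direct Characterization (DC)}\label{sec:dc}

\subsection{DC: Group-Wise Anonymity}

Consider functions $\beta_v:\Gamma\to[0,1]$ for $v\notin C$ and, if $X$ has a cycle, a vector $w\in\mathbb R^G_{\ge0}$ with $w\cdot\og=1$. Set
\[
\beta_{T_v}=\beta_v\ \ (v\notin C),\qquad
\beta_W(\gamma)=w\cdot\gamma\ \ (W\ne A\text{ a sector}),\qquad
\beta_A\equiv1,
\]
and write $\beta_c=\beta_{T_c}$ for $c\in C$.

\begin{definition}
These functions are \textbf{ballots} if they satisfy the following conditions.
\begin{enumerate}[(B1)]
\item For $v\notin C$, the function $\beta_v$ is nondecreasing, $\beta_v(0)=0$ and $\beta_v(\og)=1$.
\item For $v\in A$, we have $\beta_v(\gamma)\ge\sum_{u\in\ch(v)}\beta_u(\gamma^u)$ whenever $\gamma\ge\sum_{u\in\ch(v)}\gamma^u$.
\end{enumerate}
Their \textbf{graph ballot rule} is
\begin{equation}\label{eq:rule}
\varphi_v(P)=\beta_v(\alpha(T_v;P))-\sum_{u\in\ch(v)}\beta_u(\alpha(T_u;P)).
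\end{equation}
\end{definition}

Condition (B2) says precisely that \eqref{eq:rule} is nonnegative at every profile. Indeed, we may put $\gamma^u$ peaks at each child $u$, put $\gamma-\sum_u\gamma^u$ at $v$, and put the rest outside $T_v$. If $T_v=A$ we put the rest at $v$ instead, which is harmless because $\beta_A$ is constant.

\begin{proposition}\label{prop:ballots}
An RSCF is admissible if and only if it is a graph ballot rule. Its ballots are unique, and it is deterministic if and only if they take only the values $0$ and $1$. For every connected $B$,
\begin{equation}\label{eq:set}
\varphi_B(P)=\beta_{\widehat B}(\alpha(\widehat B;P))-\sum_{u\in\partial B}\beta_u(\alpha(T_u;P)).
\end{equation}
\end{proposition}
\begin{proof}
(Necessity) By group-wise anonymity, $\mu_{T_v}(S)$ in Lemma~\ref{lem:structure} depends only on $\langle S\rangle$, and $\omega$ is constant on groups. This defines $\beta_v$ and $w$ satisfying (B1), with $\varphi_{T_v}(P)=\beta_v(\alpha(T_v;P))$ for every $v\in A$. Hence \eqref{eq:rule} holds, and (B2) follows.

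(Sufficiency) Summing \eqref{eq:rule} gives $\varphi_W(P)=\beta_W(\alpha(W;P))$ for each branch or sector $W$. This shows that $\varphi(P)$ is a lottery, proves the assertions on uniqueness and determinism, and gives \eqref{eq:set} by \eqref{eq:hat}. Unanimity and group-wise anonymity are immediate from \eqref{eq:rule}. Let $B$ be an upper contour set of $P_i$. The peak of $i$ lies in $\widehat B$ and in no $T_u$ with $u\in\partial B$. A misreport can therefore only lower the first term of \eqref{eq:set} and raise the subtracted terms.
\end{proof}

Mixing rules amounts to mixing their ballots. Applied to the partition into singletons, Proposition~\ref{prop:ballots} describes all unanimous and strategy-proof rules. In that case we write ballots as functions of coalitions.

\subsection{DC: Weak and Strong Fairness}

Let $B$ be connected. Given vectors $\gamma^v\in\Gamma$ for $v\in B\cup\partial B$, put $\gamma^*=\sum_{v\in\rt(B)}\gamma^v$. The family $(\gamma^v)$ is \textbf{feasible at $(B;\psi_q)$} if:
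\begin{enumerate}
\itemsep0em
\item $\gamma^v\ge\sum_{u\in\ch(v)}\gamma^u$ for all $v\in B$;
\item $\gamma^*\le\og$, with equality if $\widehat B=A$;
\item some $P_{N_q}$ with $\psi_q(P_{N_q})=B$ has exactly $\gamma^v_q$ peaks in $T_v$ for all $v\in B\cup\partial B$.
\end{enumerate}

\begin{theorem}\label{thm:dc}
An RSCF is admissible and weakly $\eta$-fair if and only if it is a graph ballot rule such that, for all $q$, all $B$ and all families feasible at $(B;\psi_q)$,
\[
\beta_{\widehat B}(\gamma^*)-\sum_{u\in\partial B}\beta_u(\gamma^u)\ge\eta_q.
\]
The same holds for strong $\eta$-fairness with the inequality
\[
\max_{v\in B}\Big(\beta_v(\gamma^v)-\sum_{u\in\ch(v)}\beta_u(\gamma^u)\Big)\ge\eta_q.
\]
\end{theorem}
\begin{proof}
If $\psi_q(P_{N_q})=B$, the vectors $\alpha(T_v;P)$ form a feasible family. Every feasible family arises in this way. Take $P_{N_q}$ from condition 3. For each other group $h$, put $\gamma^u_h$ peaks at each $u\in\partial B$, put $\gamma^v_h-\sum_{u\in\ch(v)}\gamma^u_h$ at each $v\in B$, and put the rest outside $\widehat B$. Now apply Proposition~\ref{prop:ballots}.
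\end{proof}

On the path $a_1,\dots,a_m$ rooted at $a_m$, our $\beta_{a_t}(\gamma)$ is the quantity $\beta_\gamma([a_1,a_t])$ of \cite{ssrn}, and Theorem~\ref{thm:dc} gives the characterizations of \cite[Section 4]{ssrn}.

\subsection{DC: Existence of Weakly Fair Rules}

We now determine when the weak inequalities have a solution. Let $\rho_q\in[0,\infty]$ be the largest value of $k/\alpha_q(W;P)$ over all profiles $P$, sectors $W\ne A$ and integers $k\ge1$ such that $q$ claims $k$ disjoint subsets of $W$ at $P$. If there is no such choice, as on a tree, put $\rho_q=0$. We use the conventions $k/0=\infty$ and $\infty\cdot0=0$. Note that $\rho_q$ depends only on $X$ and $\psi_q$.

\begin{theorem}\label{thm:exist}
A quota vector $\eta$ is weakly attainable if and only if
\begin{enumerate}[(C1)]
\item every packing, at every profile, has weight at most $1$; and
\item $\sum_{q\in G}|N_q|\,\rho_q\,\eta_q\le1$.
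\end{enumerate}
On a tree, (C1) alone is necessary and sufficient.
\end{theorem}
\begin{proof}
(Necessity) Lemma~\ref{lem:claims}(i) gives (C1). Suppose that $X$ has a cycle and that $q$ claims $k$ disjoint subsets of a sector $W\neq A$ at $P$. Move the peaks of all other groups outside $W$. This does not affect the claims of $q$, and $W$ now has probability $w_q\alpha_q(W;P)$. By Lemma~\ref{lem:claims}(i), this is at least $k\eta_q$. Hence $w_q\ge\rho_q\eta_q$, and (C2) follows from $w\cdot\og=1$.

(Sufficiency) For $v\notin C$ and $\gamma\in\Gamma$, define
\begin{equation}\label{eq:L}
L_v(\gamma)=\max\{\text{weight of a packing inside $T_v$ at $P$}:\ \alpha(T_v;P)\le\gamma\},
\end{equation}
where the empty packing is allowed. Put $\beta_v(\gamma)=L_v(\gamma)$ for $\gamma\ne\og$, and $\beta_v(\og)=1$. Then (B1) holds by (C1) and Lemma~\ref{lem:claims}(ii). If $X$ has a cycle, use (C2) to choose $w$ with $w_q\ge\rho_q\eta_q$ and $w\cdot\og=1$. For every branch or sector $W$,
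\begin{equation}\label{eq:bound}
\text{each packing inside $W$ at $P$ has weight at most }\beta_W(\alpha(W;P)).
\end{equation}
For branches and for $A$, this follows from \eqref{eq:L} and (C1). In any other sector, the claims of group $q$ contribute at most $w_q\alpha_q(W;P)$, by the choice of $w$.

We next glue optimal packings together. Let $B$ be connected, and let $P$ satisfy $\alpha(T_u;P)\ne\og$ for all $u\in\partial B$. For each such $u$, choose a profile $P^u$ and a packing that attain $L_u(\alpha(T_u;P))$. Form a profile $Q$ from $P$ by relocating, for each $u$, the agents with peaks in $T_u$: reproduce on $T_u$ the peak counts of each group in $P^u$, and move the surplus agents into $B$. There are enough agents because $\alpha(T_u;P^u)\le\alpha(T_u;P)$.

By Lemma~\ref{lem:claims}(ii), the chosen packings together form a packing at $Q$ inside $\widehat B\setminus B$. Also $\alpha(\widehat B;Q)=\alpha(\widehat B;P)$. So \eqref{eq:bound} at $Q$ gives
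\begin{equation}\label{eq:glue}
\beta_{\widehat B}(\alpha(\widehat B;P))\ge\sum_{u\in\partial B}\beta_u(\alpha(T_u;P)).
\end{equation}
With $B=\{v\}$, this shows that \eqref{eq:rule} is nonnegative unless the branch of one child holds all the peaks. In that case \eqref{eq:rule} equals $1-1=0$. Thus (B2) holds, and we have an admissible rule $\varphi$.

Finally, take any $P$ and let $B=\psi_q(P_{N_q})$. By compliance, no $T_u$ with $u\in\partial B$ holds all the peaks, so the construction applies. No component of $X-B$ gains an agent in passing from $P$ to $Q$. Hence $q$ claims $B$ at $Q$, with witness $P$. Adding $(q,B)$ to the packing adds $\eta_q$ to the right side of \eqref{eq:glue}. By \eqref{eq:set}, $\varphi_B(P)\ge\eta_q$.
\end{proof}

We call a rule constructed in this proof a \textbf{packing rule} for $\eta$.

\subsection{DC: Existence of Strongly Fair Rules on Trees}

\begin{theorem}\label{thm:strong}
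Let $X$ be a tree and let $J=\lceil\log_2m\rceil$.
\begin{enumerate}[(i)]
\item Suppose that $\eta\ne0$ and all positive quotas equal $t$. Let $\nu$ be the largest number of claims in a packing that uses only groups with positive quota. Then $\eta$ is strongly attainable if and only if it is weakly attainable, and this holds if and only if $t\le1/\nu$.
\item If $\eta$ is any weakly attainable vector, then $\eta/(2J+1)$ is strongly attainable.
\item On a path with $m=2^J$, there are groups, representatives and a weakly attainable $\eta$ such that no RSCF is strongly $t\eta$-fair for $t>2/(J+2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Strong attainability implies weak attainability, which implies $t\le1/\nu$ by (C1). Conversely, raise the positive quotas to $1/\nu$ and take the packing rule. Its ballots, and hence its probabilities, are multiples of $1/\nu$. So any set of positive probability contains an alternative of probability at least $1/\nu$.

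(ii) For $1\le j\le J$, the vector with entries $2^{-j}\ind[\eta_q\ge2^{-j}]$ is at most $\eta$. By (i), an admissible rule $\varphi^j$ is strongly fair for it. A packing has at most $m$ claims, so an admissible rule $\varphi^0$ is strongly fair for the constant quota $1/m$. The rule $(\varphi^0+2\sum_{j=1}^J\varphi^j)/(2J+1)$ works, since each $q$ has either $\eta_q\le1/m$ or $2^{-j}\le\eta_q\le2^{1-j}$ for some $1\le j\le J$.

(iii) For each $0\le k\le J$, take $2^k$ singleton groups with quota $2^{-k}$, each represented by its best $2^{J-k}$ alternatives. A claim on $B$ has weight $|B|/m$, so (C1) holds. Choose a profile at which, for every $k$, the representative sets of the $k$th class partition the path. A strongly $t\eta$-fair lottery has at least $2^k$ alternatives of probability at least $t2^{-k}$. Sort the probabilities in decreasing order. The first is at least $t$, and for $k\ge1$ those in positions $2^{k-1}+1,\dots,2^k$ total at least $t/2$. Hence $t(1+J/2)\le1$.
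\end{proof}

\section{Extreme Point Characterization (EPC)}\label{sec:epc}

\subsection{EPC: Group-Wise Anonymity}

The extreme point characterizations in \cite[Section 5]{ssrn} rest on the fact that, on a path, every admissible RSCF is a mixture of admissible DSCFs. The components of a fair rule need not be fair. Systematic sampling \cite{madow} gives a refinement in which they are arranged into fair blocks.

\begin{proposition}\label{prop:path}
Let $X$ be a path, and let all quotas be multiples of $1/d$ for an integer $d\ge1$. Every admissible weakly (strongly) $\eta$-fair RSCF is a mixture of weakly (strongly) $\eta$-fair rules, each of which is the uniform average of $d$ admissible DSCFs.
\end{proposition}
\begin{proof}
Root the path at an end. Each vertex has at most one child, so applying to all ballots a nondecreasing map that fixes $0$ and $1$ preserves (B1) and (B2). For $s\in[0,1)$, apply
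\[
\theta_s(x)=\frac{\lfloor dx+s\rfloor}{d}=\frac1d\sum_{j=1}^d\ind[dx+s\ge j].
\]
The resulting rule is an average of $d$ admissible DSCFs. Only finitely many rules arise, and $\int_0^1\theta_s(x)\,ds=x$. By \eqref{eq:set}, the probability of an interval, or of a single alternative, has the form $x-y$, where $x$ is a ballot value and $y$ is a ballot value or $0$. Since $d\eta_q$ is an integer, $x-y\ge\eta_q$ implies $\theta_s(x)-\theta_s(y)\ge\eta_q$.
\end{proof}

The case $d=1$, $\eta=0$ is the decomposition of \cite{ssrn}. The next theorem, proved in Appendix~\ref{app:dich}, shows exactly how far it extends.

\begin{theorem}\label{thm:dich}
Every admissible RSCF is a mixture of admissible DSCFs if and only if
\begin{enumerate}[(i)]
\itemsep0em
\item $X$ is a path; or
\item all groups are singletons, and either $n=2$ or $X$ has no leaf.
\end{enumerate}
\end{theorem}

\subsection{EPC: Fairness Attainable by Mixtures}

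We now measure how much fairness is lost where the decomposition fails. Call an RSCF \textbf{decomposable} if it is a mixture of unanimous and strategy-proof DSCFs. These components need not be group-wise anonymous.

\begin{theorem}\label{thm:log}
Let $\Lambda=17(1+\ln n)$.
\begin{enumerate}[(i)]
\item On any connected graph, if $\eta$ is weakly attainable, then some admissible and decomposable RSCF is weakly $(\eta/\Lambda)$-fair. If $X$ is a tree and the positive quotas are equal, it can be chosen strongly $(\eta/\Lambda)$-fair.
\item For every even $n=2h$, there are a tree and a compliant representative function for the single group $N$, with $\kappa=1$, such that the quota $1/n$ is strongly attainable, while every decomposable weakly $\eta$-fair RSCF has
\[
\eta\le\frac1n\cdot\frac{2}{1+\frac12+\dots+\frac1h}.
\]
\end{enumerate}
\end{theorem}

For (i), we first bound the ballots of a packing rule by additive prices on agents and alternatives. The proof is in Appendix~\ref{app:prices}.

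\begin{lemma}\label{lem:prices}
For every packing rule $\varphi$ there are numbers $y_i\ge1/n$ $(i\in N)$, constant on groups, and $\pi_a\ge0$ $(a\in A)$, with $y(N)+\pi(A)\le17$, such that
\[
\varphi_{T_a}(P)\le y(S(T_a;P))+\pi(T_a)\qquad\text{for all $a$ and $P$.}
\]
If $X$ has a cycle, we can take $\pi=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:log}(i)]
By the proofs of Theorems~\ref{thm:exist} and~\ref{thm:strong}(i), it suffices to find, for each packing rule $\varphi$, an admissible decomposable $\widetilde\varphi$ such that
\begin{equation}\label{eq:dominate}
\widetilde\varphi_a(P)\ge\varphi_a(P)/\Lambda\qquad\text{for all $a$ and $P$.}
\end{equation}

Let $\beta$ be the ballots of $\varphi$. A \emph{guide} $o$ is an agent; if $X$ is a tree, it may also be an alternative. For a guide $o$, a threshold $t\in(0,1]$ and $v\notin C$, put $D_v(S)=1$ if
\[
S=N,\qquad\text{or}\qquad o\in S\cup T_v\ \text{ and }\ \beta_v(\langle S\rangle)\ge t,
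\]
and put $D_v(S)=0$ otherwise. If $X$ has a cycle, give the agent $o$ weight $1$ on the core.

These are ballots for the partition into singletons. Condition (B1) is clear. For (B2), take disjoint coalitions $S_u\subseteq S$, $u\in\ch(v)$. If some $S_u=N$, the others are empty and both sides equal $1$. Otherwise $D_u(S_u)=1$ for at most one $u$, because the sets $S_u\cup T_u$ are disjoint. For such a $u$ we have $o\in S\cup T_v$ and $\beta_v(\langle S\rangle)\ge\beta_u(\langle S_u\rangle)\ge t$. So $D_v(S)=1$, whether or not $v\in C$. We obtain a unanimous and strategy-proof DSCF $f^{o,t}$.

Draw $o$ with probability proportional to its price in Lemma~\ref{lem:prices}. Independently, draw $t$ with density $\min\{n,1/t\}/(1+\ln n)$ on $(0,1]$. Let $\widetilde\varphi$ be the resulting mixture, which has finitely many distinct components. It is group-wise anonymous because $y$ is constant on groups.

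Fix $a$ and $P$ with $\delta=\varphi_a(P)>0$, and let $b=\varphi_{T_a}(P)\geq\delta$. Every child $u$ of $a$ has $\beta_u(\alpha(T_u;P))\le b-\delta<1$. If $o\in S(T_a;P)\cup T_a$ and $t\in(b-\delta,b]$, then at $P$ the ballot $D_a$ equals $1$ and the ballots of all children equal $0$. Thus $f^{o,t}(P)=a$.

Since $b>0$, the set $T_a$ contains a peak. So the guides in $S(T_a;P)\cup T_a$ have total price at least $\max\{b,1/n\}$. Therefore
\[
\widetilde\varphi_a(P)\ge\frac{\max\{b,1/n\}}{17}\cdot\frac{\delta\min\{n,1/b\}}{1+\ln n}=\frac\delta\Lambda.\qedhere
\]
\end{proof}

The lower bound uses Katona's circle method \cite{katona}. It shows that, on all but one leg of the tree below, the influence of a small coalition per member increases with its size, on average. A related per-capita monotonicity governs decomposability in the working paper version of \cite{hybrid}.

\begin{proof}[Proof of Theorem~\ref{thm:log}(ii)]
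\emph{The instance.} Attach $n$ paths, called legs, to a root $c$. Leg $\ell$ has vertices $v^\ell_1,\dots,v^\ell_h$, where $v^\ell_1$ is a leaf and $v^\ell_h$ is adjacent to $c$. Define
\[
\beta_{v^\ell_j}(k)=\min\{j,k\}/n\quad(0\le k<n),\qquad \beta_{v^\ell_j}(n)=1.
\]
These functions are nondecreasing in $j$ and $k$ and are at most $k/n$. So they are the ballots of an admissible rule $\varphi$, all of whose probabilities are multiples of $1/n$.

For $1\le j\le h$, an \emph{$(\ell,j)$-profile} has $j$ peaks at $v^\ell_1$ and the rest at $c$. There $\varphi$ gives $v^\ell_j$ probability $1/n$, and we let $\psi$ select $v^\ell_j$. At every other profile, let $\psi$ select the first alternative, in a fixed order, that has positive probability under $\varphi$. By Lemma~\ref{lem:structure}(i), a side containing all peaks has probability $1$, so $\psi$ is compliant. By construction, $\varphi$ is strongly $(1/n)$-fair.

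\emph{Deterministic rules.} Let $f$ be a unanimous and strategy-proof DSCF, with ballot $D^\ell_j$ at $v^\ell_j$. Seat the agents around a circle in a fixed order. For $1\le k\le h$ there are $n$ \emph{arcs} of $k$ consecutive agents. Let $r^\ell_j(k)$ count those arcs $S$ with $D^\ell_j(S)=1$, and put $r^\ell_0\equiv0$. These numbers are nondecreasing in $j$ and $k$, and for $k<h$,
\begin{equation}\label{eq:growth}
0<r^\ell_j(k)<n\quad\Longrightarrow\quad r^\ell_j(k+1)\ge r^\ell_j(k)+1.
\end{equation}
Indeed, if the counted arcs of length $k$ start at the positions $Z\subseteq\mathbb Z_n$, then all arcs of length $k+1$ starting in $Z\cup(Z-1)$ are counted. This set is larger than $Z$ unless $Z$ is empty or all of $\mathbb Z_n$.

Call leg $\ell$ \emph{heavy} if $r^\ell_h(h)>h$. At most one leg is heavy. Otherwise some arc of length $h$ would be counted on one leg and its complement on another, contradicting (B2) at $c$.

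The number $s^\ell_j=r^\ell_j(j)-r^\ell_{j-1}(j)$ counts the arcs of length $j$ for which $f$ selects $v^\ell_j$ at the corresponding $(\ell,j)$-profile. On a leg that is not heavy, \eqref{eq:growth} forces $r^\ell_j(k)\le k$ for all $j,k\le h$. Using \eqref{eq:growth} again, $r^\ell_j(k)/k$ is nondecreasing in $k$. Hence, reading the subtracted term as $0$ for $j=1$,
\[
\sum_{j=1}^h\frac{s^\ell_j}{j}\le\sum_{j=1}^h\Big(\frac{r^\ell_j(j)}{j}-\frac{r^\ell_{j-1}(j-1)}{j-1}\Big)=\frac{r^\ell_h(h)}h\le1.
\]
On a heavy leg, the left side is at most $\sum_j\big(r^\ell_j(j)-r^\ell_{j-1}(j-1)\big)\le n$. Altogether, $\sum_{\ell,j}s^\ell_j/j\le2n$.

If a mixture of such rules is weakly $\eta$-fair, each $s^\ell_j$ has expectation at least $n\eta$. Therefore $n^2\eta\sum_{j\le h}1/j\le2n$.
\end{proof}

\section{Discussion on Compliant Representation Scenarios}\label{sec:rep}

In Example~\ref{ex:plurality}, strategy-proofness limits the group's quota to $\frac12$, even if there is no other group. On trees, such competition of a group with itself is the only reason why strategy-proofness restricts weak quotas.

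\begin{corollary}\label{cor:free}
On a tree, the following are equivalent.
\begin{enumerate}[(i)]
\itemsep0em
\item No group has two disjoint claims at one profile.
\item Every $\eta$ for which some RSCF, manipulable or not, is weakly $\eta$-fair is weakly attainable.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), the claims in a packing belong to distinct groups. Their witnesses combine into one profile at which these groups have disjoint representative sets. A fair lottery at that profile shows that the packing has weight at most $1$, and Theorem~\ref{thm:exist} applies.

Conversely, suppose $q$ has two disjoint claims at one profile. Give $q$ quota $1$ and the other groups quota $0$. Always selecting a representative of $q$ is fair, but (C1) fails.
\end{proof}

On a path, (i) holds if each $\psi_q$ always contains the $r_q$th peak of its group from the left, for a fixed $r_q$, as in scenario (R1) of \cite{ssrn}. A claimed set then has at most $r_q-1$ of the group's peaks to its left and at most $|N_q|-r_q$ to its right, so it contains the $r_q$th peak.

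Theorem~\ref{thm:strong}(i) also gives simple sufficient conditions on any tree. Put $\kappa_{\min}=\min_q\kappa_q$. Since the sets in a packing are disjoint, $\nu\le\lfloor m/\kappa_{\min}\rfloor$. If each $\psi_q$ always contains a peak of its group, then so does each claim, and $\nu\le n$. These two bounds imply strong attainability in all three cases of \cite[Section 7]{ssrn}. In the first case, $\kappa_{\min}\ge(m+1)/2$, they show that the hypothesis $\sum_q\eta_q\le1$ can be dropped: all quotas may equal $1$.

\section{Special Case with Singleton Groups}\label{sec:single}

Let each agent $i$ form a group, represented by her best $\kappa_i$ alternatives.

\begin{corollary}\label{cor:single}
In this setting, $\eta$ is weakly attainable if and only if both conditions below hold.
\begin{enumerate}[(i)]
\item $\eta(R)\le1$ for every $R\subseteq N$ such that $X$ has disjoint connected sets of sizes $\kappa_i$, $i\in R$.
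\item If $X$ has a cycle, then $\eta(R_0)\le1$, where $R_0$ consists of the agents $i$ for whom some connected set of size $\kappa_i$ omits a vertex of the core.
\end{enumerate}
On a path, the criterion is that $\kappa(R)\le m$ implies $\eta(R)\le1$.
\end{corollary}
\begin{proof}
Every connected set is an upper contour set of a preference with any prescribed peak in it. So agent $i$ claims exactly the connected sets of size $\kappa_i$ that contain her peak, and (C1) becomes (i). If $X$ has a cycle, a connected set lies in a sector other than $A$ exactly when it omits a core vertex. Hence $\rho_i=\ind[i\in R_0]$, and (C2) becomes (ii).
\end{proof}

On a path, the usual knapsack recursion checks the criterion with $O(nm)$ arithmetic operations. With root $a_m$, the packing rule has the ballots
\[
\beta_{a_t}(S)=\max\{\eta(R):R\subseteq S,\ \kappa(R)\le t\}\qquad(S\ne N,\ t<m).
\]

\section{Summary}

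For compliant representatives on any connected graph, we characterized the weakly and strongly fair admissible rules and found the exact set of weakly attainable quotas. We determined when all admissible rules decompose into admissible deterministic ones, and showed that the worst-case loss in weak quotas from using decomposable rules is $\Theta(\log n)$. Our existence criterion for strong fairness is exact only on trees with equal positive quotas. An exact criterion for unequal quotas, or for general graphs with cycles, remains open.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

The method of swaps goes back to Gibbard \cite{gibbard}. The argument for $(*)$ below also appears in \cite{farace}, and general results of the kind in Step 1 are in \cite{cz}.

A \emph{swap} exchanges two consecutive alternatives $x,y$ in one agent's preference, staying in $\D$. By strategy-proofness in both directions, it preserves the probability of every upper contour set common to the two orders. So its only effect is to transfer a nonnegative amount from the lowered alternative to the raised one. Moreover:
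\begin{quote}
$(*)$ The effect of a swap is unchanged when another agent swaps a different pair.
\end{quote}
Indeed, for distinct pairs $\{x,y\}$ and $\{x',y'\}$, the mixed second difference of the lottery is a multiple of both $\mathbf e_x-\mathbf e_y$ and $\mathbf e_{x'}-\mathbf e_{y'}$, where $\mathbf e$ denotes a unit vector. These two vectors are linearly independent.

\medskip\noindent\textbf{Step 1: $\varphi$ depends only on the peaks.}
A neighbour of the peak can be raised to the top by swaps, since adding it to an upper contour set keeps that set connected.

Suppose agent $i$, with peak $a$, swaps $x,y\ne a$. Take $j\ne i$, and say that $j$ prefers $x$ to $y$. Both $P_j$ and one of the two preferences of $i$ have an upper contour set containing $x$ but not $y$. So there is a path from the peak of $j$ to $a$ that avoids $y$. Raise its vertices to the top of $j$'s preference one after another. This never swaps $x$ and $y$. Doing this for every $j\neq i$ makes all peaks equal to $a$. There the swap of $i$ has no effect, by unanimity. By $(*)$, it had none originally.

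Any $P_i,P_i'\in\D$ with the same peak are linked by such swaps. Starting from $P_i$, raise $P_i'(2)$ to second place, then $P_i'(3)$ to third place, and so on. Each intermediate upper contour set is the union of one of $P_i$ and one of $P_i'$, and so is connected.

\medskip\noindent\textbf{Step 2: proof of (i).}
By Step 1, moving one peak along an edge from $y$ to $x$ can be realized by a swap. So it only transfers probability from $y$ to $x$. For a side $H$, moves inside $H$ or inside $A\setminus H$ preserve $\varphi_H$, and a move into $H$ cannot lower it. Both sets are connected, so $\mu_H$ is well defined and nondecreasing. Unanimity gives its values at $\emptyset$ and $N$.

We also note that $\mu_H\le\mu_{H'}$ for sides $H\subseteq H'$. To see this, put the peaks of $S$ in $H$ and all others outside $H'$.

\medskip\noindent\textbf{Step 3: proof of (ii).}
Let the edge $e$ lie on a cycle. Peaks can be moved anywhere without using $e$. By $(*)$, the amount transferred when agent $i$ crosses $e$ is therefore a constant $\omega^e_i$. Hence $\mu_H(S)=\omega^e(S)$ for each side $H$ that separates the ends of $e$. Deleting $e$ from a spanning tree containing it gives such a side, so $\omega^e$ is a probability vector.

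Any two cycle edges $e,e'$ lie in a common spanning tree, which gives nested sides for them. Thus $\omega^e\le\omega^{e'}$, and the two vectors are equal. Call the common vector $\omega$.

Now let $e$ be a bridge with both ends in $C$, and let $H$ and $A\setminus H$ be the components of $X-e$. The core has minimum degree at least two, so each component contains a cycle. Take a spanning tree containing a cycle edge $e'$ within $H$, and delete $e'$. The part not containing $e$ is a side inside $H$. Therefore $\mu_H\ge\omega$, and likewise $\mu_{A\setminus H}\ge\omega$. Since $\mu_H(S)+\mu_{A\setminus H}(N\setminus S)=1$, we get $\mu_H=\omega$.

So a move of agent $i$ along any edge of the core transfers exactly $\omega_i$. Every other edge lies within one $T_c$. The formula in (ii) holds at a unanimous profile and is preserved by every move, so it holds everywhere.\qed

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

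\textbf{(Necessity)} Suppose that neither (i) nor (ii) holds. If $X$ is a tree, root it at a vertex $c$ with at least three children, and call three of them $x,y,z$.

\medskip\noindent\textbf{Case 1:} some group $N_q$ has size $k\ge2$.

Consider the admissible rule that selects the peak of a uniformly random member of $N_q$. If $X$ has a cycle, this rule has $w_q=1/k$. An admissible DSCF has $w_q\in\{0,1\}$ and $kw_q\le1$, so $w_q=0$. Hence there is no decomposition.

If $X$ is a tree, let $f$ be an admissible DSCF with positive weight in a decomposition. It always selects a peak of $N_q$. Fix the peaks of the other groups at $c$. For $u\in\{x,y,z\}$, Proposition~\ref{prop:ballots} gives a threshold $t_u\in\{1,\dots,k\}$ such that $f$ selects from $T_u$ exactly when at least $t_u$ peaks of $N_q$ lie there.

Put $j$ peaks at $x$ and $k-j$ at $y$. For each $0\le j\le k$, exactly one of $j\ge t_x$ and $k-j\ge t_y$ holds, so $t_x+t_y=k+1$. The same holds for the other two pairs. All three thresholds therefore equal $(k+1)/2$, and $k\ge3$ is odd. Now put $(k-1)/2$, $(k-1)/2$ and $1$ peaks at $x$, $y$ and $z$. Then $f$ selects none of them, a contradiction.

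\medskip\noindent\textbf{Case 2:} all groups are singletons, $n\ge3$, and $X$ has a leaf.

Define $b(N)=1$ and $b(S)=\frac12\ind[S\cap\{1,2\}\ne\emptyset]$ for $S\ne N$. Every ballot outside the core that is not specified below is $\ind[S=N]$. For ballots $\beta$ and a vertex $x$, write
\[
E_x=\beta_x(\{1\})+\beta_x(\{2\})-\beta_x(\{1,2\}).
\]
For a DSCF, $E_x=1$ if $\beta_x(\{1\})=\beta_x(\{2\})=1$, and $E_x\le0$ otherwise.

If $X$ has a cycle, let $x$ be a child of a core vertex, and take $w_1=w_2=\frac12$ and $\beta_x=b$. These are ballots because $b(S)\le w(S)$, and they have $E_x=\frac12$. In a DSCF, $\beta_x(\{i\})\le w_i$, so $E_x\le0$. Hence this rule has no decomposition.

If $X$ is a tree, take $\beta_x=\beta_y=\beta_z=b$. These are ballots because at most two disjoint coalitions meet $\{1,2\}$. They satisfy
\[
E_x+\beta_y(\{1\})+\beta_z(\{2\})=\tfrac32 .
\]
For a DSCF, the left side is at most $1$. Indeed, by (B2) at $c$, the last two terms sum to at most $1$, and both vanish if $E_x=1$. Again there is no decomposition.

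\medskip\noindent\textbf{(Sufficiency)} Paths are covered by Proposition~\ref{prop:path}. Let all groups be singletons. If $X$ has no leaf, then $C=A$, and every graph ballot rule is a mixture of dictatorships.

If $n=2$, condition (B2) reduces to $\beta_u(\{i\})\le\beta_v(\{i\})$ for $u\in\ch(v)$, and $\beta_u(\{1\})+\beta_{u'}(\{2\})\le1$ for distinct siblings $u,u'$. Draw $t$ uniformly from $(0,1)$. Replace each value $p$ among the $\beta_v(\{1\})$ and $w_1$ by $\ind[p\ge t]$. Replace each value $p$ among the $\beta_v(\{2\})$ and $w_2$ by $\ind[p>1-t]$. This preserves both kinds of inequality and the equation $w_1+w_2=1$. The resulting DSCFs average to the given rule.\qed

\section{Proof of Lemma~\ref{lem:prices}}\label{app:prices}

If $X$ has a cycle, iterating (B2) gives $\beta_a(\gamma)\le w\cdot\gamma$ for all $a$. So we may take $\pi=0$ and $y_i=w_q+1/n$ for $i\in N_q$.

Let $X$ be a tree. An \emph{item} is a pair $I=(v,\gamma)$ with $v\notin C$ and $\gamma\in\Gamma$. Its value is $L_I=L_v(\gamma)$, from \eqref{eq:L}. Consider the linear program
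\[
\min\ \lambda\cdot\og+\pi(A)\quad\text{subject to}\quad
\lambda\cdot\gamma+\pi(T_v)\ge L_v(\gamma)\ \text{ for all items},
\]
over $\lambda\in\mathbb R^G_{\ge0}$ and $\pi\in\mathbb R^A_{\ge0}$. It suffices to show that its value is at most $16$. We then put $y_i=\lambda_q+1/n$ for $i\in N_q$. The constraints give the required inequality when $S(T_a;P)\ne N$, and $y(N)\ge1$ gives it when $S(T_a;P)=N$.

By duality, we must show that $\sum_Iz_IL_I\le16$ for every $z\ge0$ satisfying
\begin{equation}\label{eq:dual}
\sum_{(v,\gamma)}z_{(v,\gamma)}\,\gamma\le\og,\qquad
\sum_{(v,\gamma):\,a\in T_v}z_{(v,\gamma)}\le1\quad(a\in A).
\end{equation}
We round $z$ to a single packing by sampling and then resolving conflicts, in the style of \cite{cvz}.

For each item $I$, fix a profile $P^I$ and a packing that attain $L_I$. Sample the items independently, each with probability $z_I/4$. A sampled item $(v,\gamma)$ \emph{survives} if no other sampled item $(v',\gamma')$ has $v\in T_{v'}$. The branches of the survivors are pairwise disjoint.

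Now treat each group $q$ separately. Give the item $(v,\gamma)$ the size $\gamma_q/|N_q|\le1$. Put each survivor in its own bin, and merge two bins as long as their total size is at most $1$. At the end, any two bins together exceed $1$. So if the survivors have total size $s$, there are at most $\max\{1,2s\}$ bins. Choose one bin uniformly at random, if there is any. For each item $I=(v,\gamma)$ in it, reproduce on $T_v$ the peak counts of $N_q$ in $P^I$, and keep the claims of $q$ in the packing of $I$. The group has enough members because the bin has size at most $1$. Put its remaining members at the root.

Doing this for all groups defines one profile. By Lemma~\ref{lem:claims}(ii), all kept claims hold there. Their sets are pairwise disjoint, so by (C1) their weight is at most $1$.

Fix $I$ and $q$, and condition on $I$ being sampled. Let $\xi$ be the indicator that $I$ survives, and let $s'$ be the total size, for $q$, of the other sampled items. By \eqref{eq:dual}, $\mathbb E\xi\ge\frac34$ and $\mathbb Es'\le\frac14$. There are at most $2(1+s')$ bins. So $I$ lies in the bin chosen for $q$ with conditional probability at least
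\[
\mathbb E\,\frac{\xi}{2(1+s')}\ge\frac12\,\mathbb E(\xi-s')\ge\frac14 .
\]
Each claim in the packing of $I$ is therefore kept with probability at least $z_I/16$. Taking expectations of the kept weight gives $\sum_Iz_IL_I/16\le1$.\qed

\end{document}
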